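# Multiple-Instance Learning of Halfspaces over the Boolean Cube and Integer Grids

Claude

*Autonomous unpublished manuscript*

**Abstract**

A halfspace labels a bag of points positive if it contains at least one of them. Diochnos, Sloan and Turán showed that halfspaces shatter about $(d/2)\log r$ bags of size $r$, both in $\mathbf R^d$ and within every sufficiently large point set in general position. We determine how far this bound extends to Boolean and bounded integer instances. Over the grid $\{0,\dots,m\}^d$, the VC-dimension of bags of size $r$ is

$$(1+o(1))\,\frac d2\,\log\min\{r,\ m^2d\log r,\ m^2d^2\}$$

when both $d$ and $r$ tend to infinity, uniformly in $m$. Over the Boolean cube, the bound $(d/2)\log r$ therefore holds asymptotically if and only if $r\le d^{1+o(1)}$, and bags of unrestricted size have VC-dimension $(1+o(1))\,d\log d$. For large $d$, $r\ge4$ and a fixed small error, we also show that the number of bags needed for learning has the order of the VC-dimension even if the instances in a bag are independent.

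## 1 Introduction

In multiple-instance learning, introduced by Dietterich *et al.* [8], an example is a bag of instances, and its label reveals only whether some instance in the bag belongs to the target concept. If bags have an arbitrary distribution, the sample size needed for PAC learning is governed by the VC-dimension of the induced class on bags. In the more restrictive *independent* model, studied by Blum and Kalai [4] among others, all instances are drawn independently from one distribution.

Sabato and Tishby [16] proved that passing to bags of size $r$ multiplies the VC-dimension of any class by $O(\log r)$. For halfspaces in $\mathbf R^d$, Diochnos, Sloan and Turán [9] gave the lower bound $\lfloor d/2\rfloor(\lfloor\log r\rfloor+1)$, and Sabato and Tishby [17] independently obtained a bound of the same order. If bags may be arbitrary convex sets, the VC-dimension is infinite already in the plane (see Grelier *et al.* [11]).

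It is also shown in [9] that the lower bound persists when instances are confined to any sufficiently large set in general position. This leaves out the Boolean cube, and more generally instances with features of bounded precision. Writing the known constructions in binary does not help, because it multiplies the dimension by $\Omega(\log r)$. As far as we know, the best bounds available for the cube were $\Omega(d)$ and $O(d\log r)$. The latter becomes $O(d^2)$ for bags of unrestricted size.

In this note we find the VC-dimension over the cube, and over every grid $\{0,\dots,m\}^d$, up to a factor $1+o(1)$ as $d,r\to\infty$. For the cube there are three ranges.

| Bag size | VC-dimension over $\{0,1\}^d$, up to a factor $1+o(1)$ |
|---|---|
| $r\le d$ | $\frac d2\log r$ |
| $d\le r\le 2^d$ | $\frac d2(\log d+\log\log r)$ |
| $r\ge 2^d$ | $d\log d$ |

Thus one bit per coordinate gives the bound of [9], with its leading constant, for bags of size up to $d$. Beyond that point the growth nearly stops: increasing the bag size from $d$ to $2^d$ only doubles the VC-dimension. On a general grid, $(d/2)\log r$ is attained asymptotically if and only if $m^2d\ge r^{1-o(1)}$. For large $d$, $r\ge4$ and fixed accuracy, we also determine the order of the sample size in the independent model.

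The lower bounds use a coin-weighing construction of Lindström [13] (see also Cantor and Mills [6]) to simulate $d$ coordinates of typical range about $\sqrt d$ by $d$ Boolean coordinates. The simulation is only triangular, but this suffices for halfspaces. For large bags, further information is stored in a permutation. A related geometric line of work constructs 0/1-polytopes with superexponentially many facets. It begins with Bárány and Pór [2], and Castillo and Ferroni [7] recently obtained almost factorially many facets, also by means of permutations. A large number of facets does not by itself provide shattered bags of a prescribed size, and we do not use these results.

## 2 Preliminaries

Logarithms are to base 2, $[n]=\{1,\dots,n\}$, and all implied constants are absolute. A halfspace is a set $\{x\in\mathbf R^d: w\cdot x\ge t\}$. An *$r$-bag* is a multiset of $r$ points. A halfspace labels a bag positive if it meets the bag, and negative otherwise. Since points may be repeated, any nonempty set of at most $r$ points can serve as an $r$-bag. A family of bags is *shattered* if halfspaces produce all its labelings.

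Let $V(d,r,m)$ be the largest size of a shattered family of $r$-bags with instances in $\{0,\dots,m\}^d$. The Boolean cube is the case $m=1$. The function $V$ is nondecreasing in $r$, and $V(d,1,m)=d+1$.

We use two standard facts. By Sauer's lemma, halfspaces label $s\ge d+1$ points in at most $(es/(d+1))^{d+1}$ ways. By the Upper Bound Theorem [14], a $d$-polytope with at most $N$ vertices has at most $2\binom N{\lfloor d/2\rfloor}$ facets.

## 3 The VC-dimension of $r$-bags over a grid

Unless stated otherwise, $d\ge2$, $r\ge4$, $m\ge1$, and

$$\rho=\min\{r,\ m^2d\log r,\ m^2d^2\}.$$

Note that $\rho\ge4$ and $\rho\ge\min\{r,m^2d\}$.

**Theorem 1.** *For all $d\ge2$, $r\ge4$ and $m\ge1$,*

$$\frac d2\log\rho-O\!\left(d\log\log\rho+\frac{d\log\rho}{\log d}\right)\ \le\ V(d,r,m)\ \le\ \frac d2\log\rho+O(d\log\log\rho).$$

*In particular, $V(d,r,m)=(1+o(1))\frac d2\log\rho$ as $d,r\to\infty$, uniformly in $m$.*

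**Corollary 2.** *For all $d,r\ge2$, we have $V(d,r,1)=\Theta(d\log\min\{r,d\})$. For $d\ge4$, bags of unrestricted size over $\{0,1\}^d$ have VC-dimension $d\log d+O(d\log\log d)$.*

*Proof.* If $m=1$ and $r\ge4$, then $\min\{r,d\}\le\rho\le\min\{r,d\}^2$, so both error terms in Theorem 1 are $O(d\log\log\rho)$. This gives the first claim, using $V\ge d+1$ when $\rho$ is bounded and monotonicity when $r<4$. For the second claim, take $r=2^d$. □

We prove the upper bound first, and then give two constructions for the lower bound.

### 3.1 The upper bound

The first estimate does not use the grid. It is the usual argument for arrangements of polytopes, going back to Aronov, Bern and Eppstein [1]. We include it to keep track of the dependence on $d$.

**Lemma 3.** *If $s\ge d$ bags of size $r$ in $\mathbf R^d$ are shattered, then $2^s\le2^{O(d)}(s/d)^d\,r^{d/2}$.*

*Proof.* Let the bags be $B_1,\dots,B_s$. Each labeling is produced by a halfspace whose boundary contains no instance. After a small perturbation, we may therefore assume that the $rs$ instances are distinct and in general position.

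For an affine function $f\not\equiv0$, put $\mu_i(f)=\max_{x\in B_i}f(x)$. Call $B_i$ *tight* if $\mu_i(f)=0$, and let $Z(f)$ be the set of zeros of $f$ in tight bags. By general position, $|Z(f)|\le d$.

Fix a labeling with at least $d$ negative bags. Call $f\not\equiv0$ *admissible* if $\mu_i(f)\ge0$ for positive bags and $\mu_i(f)\le0$ for negative bags. Choose an admissible $f$ with $|Z(f)|$ maximal. We claim that $|Z(f)|=d$.

Suppose not. Let $Y$ consist of the instances outside $Z(f)$ that lie in bags with $\mu_i(f)\le0$. Then $Y\neq\emptyset$, and $f<0$ on $Y$. The affine functions vanishing on $Z(f)$ form a space of dimension at least 2, which contains a path from $f$ to $-f$ avoiding the zero function. Let $g$ be the first function on this path that either vanishes at a point of $Y$, or has $\mu_i(g)=0$ for some $i$ with $\mu_i(f)>0$. It exists because $-f>0$ on $Y$. Then $g$ is admissible and $Z(g)\supsetneq Z(f)$, a contradiction.

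There are at most $d$ tight bags, so they can be chosen in at most $(es/d)^d$ ways. Either their union is $Z(f)$, or $Z(f)$ is the vertex set of a facet of its convex hull. This leaves at most $2\binom{dr}{\lfloor d/2\rfloor}\le2(3er)^{d/2}$ choices for $Z(f)$. The set $Z(f)$ determines $f$ up to a scalar. The sign of that scalar and the labels of the tight bags then determine the labeling, which gives a further factor of at most $2^{d+1}$. Finally, at most $(es/d)^d$ labelings have fewer than $d$ negative bags. □

The grid enters through the sumset $B_1+\dots+B_s=\{x_1+\dots+x_s:x_i\in B_i\}$. Sums of lattice polytopes are used in a similar way to count inference functions of graphical models [10].

**Lemma 4.** *If $B_1,\dots,B_s$ are shattered and $s\ge d+1$, then $2^s\le|B_1+\dots+B_s|\,(es/d)^{2d}$.*

*Proof.* Given a labeling, take a halfspace $w\cdot x\ge t$ that produces it. Order $\mathbf R^d$ by the value of $w\cdot x$, breaking ties lexicographically, and let $x_i$ be the largest point of $B_i$. The order is translation invariant, so every other choice of one point from each bag has a strictly smaller sum. Hence $x_1+\dots+x_s$ determines $(x_1,\dots,x_s)$. The label of $B_i$ is the label that the halfspace gives to $x_i$. By Sauer's lemma, each sum therefore arises from at most $(es/(d+1))^{d+1}\le(es/d)^{2d}$ labelings. □

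*Proof of the upper bound in Theorem 1.* Take $s=V(d,r,m)$ shattered bags over the grid, and put $\alpha=s/d>1$. It suffices to prove

$$\alpha\le\tfrac12\log\rho+3\log\alpha+O(1).\tag{1}$$

Indeed, (1) implies $\alpha=O(\log\rho)$, and substituting this into its right-hand side gives the bound.

If $\rho=r$, then (1) follows from Lemma 3. If $\rho=m^2d^2$, it follows from Lemma 4, because the sumset has at most $(sm+1)^d\le(2\alpha\sqrt\rho)^d$ elements.

Suppose that $\rho=m^2d\log r$. Then $d\le r\le2^d$. Lemma 3 gives $s=O(d\log r)$, so $rs=r^{O(1)}$. We bound the sumset by Maurey's sampling argument [15].

Let $n=\lceil d/\log r\rceil\le2d/\log r$. Given $v=x_1+\dots+x_s$ with $x_i\in B_i$, draw $i_1,\dots,i_n$ independently and uniformly from $[s]$, and put $y=(s/n)\sum_jx_{i_j}$. Then $\mathbf Ey=v$, and each coordinate of $y$ has variance at most $s^2m^2/n$. Thus

$$\mathbf E\|y-v\|_1\le dsm/\sqrt n\le\alpha d\sqrt\rho=:R.$$

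Over all $v$, the vector $y$ has at most $(rs)^n=2^{O(d)}$ possible values. So the sumset is covered by $2^{O(d)}$ balls of $\ell_1$-radius $R$.

The unit cubes centered at the integer points of such a ball lie in an $\ell_1$-ball of radius $R+d/2$. Comparing volumes, there are at most $(2R+d)^d/d!\le(3e\alpha\sqrt\rho)^d$ such points. Lemma 4 now gives (1). □

### 3.2 Simulating large coordinates

As in [17], we assemble the shattered family from many independent pieces. Here the pieces have coordinates too large for the grid, and we cannot afford to give each piece its own binary digits.

A *gadget with ranges $M_1,\dots,M_p$* is a finite set $G$ of integer points $(u,\eta)=(u_1,\dots,u_p,\eta)$ with $0\le u_i\le M_i$ and $\eta\ge0$. We call $\eta$ the *height*. A subset $C\subseteq G$ is a *cut* if, for some $w\in\mathbf R^p$, the function $w\cdot u-\eta$ is positive on $C$ and negative on $G\setminus C$. The coefficient of the height is always $-1$. This will allow many gadgets to store their heights in the same coordinates.

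Fix integers $Q,k,T\ge1$. A *slot* is a pair $(q,a)$ with $q\in[Q]$ and $a\subseteq[k]$. Its *row* is $q$, and its *capacity* is

$$M(a)=m\cdot\max\{1,2^{|a|-1}\}.$$

A *schedule* assigns to each slot a stage $\tau(q,a)\in[T]$, such that $\tau(q,c)<\tau(q,a)$ whenever $c\subsetneq a$. To *place* a gadget with ranges $M_1,\dots,M_p$ is to give it $p$ slots, of capacities at least $M_1,\dots,M_p$ respectively, that lie in distinct rows and have the same stage. Put $b=6\lceil\log d\rceil+6$.

**Lemma 5.** *Suppose that $Q2^k+Tb\le d$, and that gadgets with heights at most $(dm)^6$ are placed on disjoint sets of slots under some schedule. Then there are maps $\varphi_G:G\to\{0,\dots,m\}^d$ with the following property. For every choice of one cut $C_G$ in each gadget, there is a halfspace, avoiding the origin, that contains $\varphi_G(y)$ if and only if $y\in C_G$, for all $G$ and all $y\in G$.*

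*Proof.* Use one coordinate $x_{q,c}$ for each slot, and one register of $b$ further coordinates for each stage. Any remaining coordinates are set to 0. Let $R_t$ be the linear form that reads register $t$ as a number in base $m+1$. Since $(m+1)^b>(dm)^6$, every height fits in a register. Following Lindström [13], define

$$L_{q,a}(x)=\sum_{c\subseteq a}(-1)^{|a\setminus c|}x_{q,c}.$$

Consider a slot $(q,a)$ and an integer $0\le u\le M(a)$. Exactly $M(a)/m$ sets $c\subseteq a$ have $|a\setminus c|$ even. Give these sets values $\xi_c\in\{0,\dots,m\}$ with sum $u$, and put $\xi_c=0$ for the other $c\subseteq a$. Define a grid point $X(q,a,u)$ by setting $x_{q,c}=\xi_{c\cap a}$ for every $c\subseteq[k]$, with all other coordinates 0. At this point,

$$L_{q,a}=u,\qquad\text{and}\qquad L_{q',a'}=0\ \text{ unless }q'=q\text{ and }a'\subseteq a.\tag{2}$$

Indeed, if $i\in a'\setminus a$, then the terms of $L_{q,a'}$ cancel in pairs $c$, $c\cup\{i\}$.

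Suppose that $G$ occupies the slots $(q_1,a_1),\dots,(q_p,a_p)$, at stage $t$. Let $\varphi_G(u,\eta)$ be $\sum_iX(q_i,a_i,u_i)$, with $\eta$ written in register $t$. The rows are distinct, so this is a grid point. By (2) and the definition of a schedule, $L_{q_i,a_i}$ equals $u_i$ at this point, and the form of every other slot of stage at least $t$ vanishes there.

Now let $w^G$ define the cut $C_G$, and put $\Lambda_G=\sum_iw_i^GL_{q_i,a_i}$. Set

$$F_t=\sum_{G\text{ at stage }t}\Lambda_G-R_t,\qquad F=\sum_{t=1}^TK^tF_t.$$

If $G$ has stage $t$, then at $\varphi_G(u,\eta)$ we have $F_{t'}=0$ for all $t'>t$, and $F_t=w^G\cdot u-\eta\ne0$. There are finitely many points, so for sufficiently large $K$ the sign of $F$ at each $\varphi_G(u,\eta)$ is that of $w^G\cdot u-\eta$. The halfspace $F\ge\theta$, for small $\theta>0$, is as required. □

### 3.3 Lower bound for small bags

Cyclic polytopes are used in [9] to select one point from each of $\lfloor d/2\rfloor$ blocks. To keep the constant $1/2$, we can spend only two slots on a block, and we must use the full product of their capacities. We do this with primitive vectors, as in Jarník's convex lattice polygons [12].

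**Lemma 6.** *Let $M_1,M_2\ge1$ be integers and $M=\max\{M_1,M_2\}$. There is a gadget with ranges $M_1,M_2$, heights at most $2M^6$, and at least $M_1M_2/4$ points, in which every singleton is a cut.*

*Proof.* Take the coprime pairs $(u,v)\in[M_1]\times[M_2]$, with heights $\eta=\lfloor2M^4v^2/u\rfloor$. Their number is at least $M_1M_2(1-\sum_{j\ge2}j^{-2})\ge M_1M_2/4$.

Fix one pair $(u^*,v^*)$, let $\sigma=v^*/u^*$, and consider

$$2M^4(2\sigma v-\sigma^2u)+u-\eta=-\frac{2M^4(v-\sigma u)^2}{u}+u+\delta,$$

where $\delta\in[0,1)$ is the rounding error in $\eta$. This is positive at $(u^*,v^*)$. Every other coprime pair has $|v-\sigma u|\ge1/u^*\ge1/M$, so there the value is less than $-2M+M+1\le0$. □

The capacities of the slots vary widely, so we pair large ones with small ones. Staggering the rows puts the two slots of each pair at the same stage.

**Lemma 7.** *Let $d$ be larger than a suitable absolute constant, let $r\ge4$, and put*

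$$L=\left\lfloor\min\left\{r,\frac{m^2d}{64\log^2d}\right\}\right\rfloor.$$

*For some $g=\frac d2(1-O(1/\log d))$ with $g\le d/2$, there are $g$ disjoint blocks of $L$ points in $\{0,\dots,m\}^d$ with the following property. For every choice of one point from each block, some halfspace contains the chosen points, but contains neither the origin nor any other point of the blocks.*

*Proof.* Let $k$ be the largest odd integer with $2^k\le d/\log^2d$. Let $Q=\lfloor(d-\log^4d)/2^k\rfloor\le4\log^2d$, and use the schedule $\tau(q,a)=q+|a|$ with $T=Q+k$. Then $Tb=O(\log^3d)$, so $Q2^k+Tb\le d$.

Pair the slot $(q,a)$ with $(q+2|a|-k,\ [k]\setminus a)$ whenever the latter is a slot. This rule is an involution and preserves the stage. It changes the row, because $k$ is odd. All slots with $k<q\le Q-k$ are paired. Hence the number $g$ of pairs satisfies

$$\frac d2\ge g\ge(Q-2k)2^{k-1}=\frac d2\bigl(1-O(1/\log d)\bigr).$$

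The two capacities in a pair are at most $dm/2$, and their product is at least $m^22^{k-2}\ge m^2d/(16\log^2d)$. On each pair, place $L$ points of the gadget from Lemma 6 whose ranges are these capacities. Its heights are at most $(dm)^6$. Lemma 5, applied to singleton cuts, gives the required halfspaces. Since $L\ge4$, these halfspaces also show that the $gL$ image points are distinct. □

As in [9], index $2^{\lfloor\log L\rfloor}$ points of each block by binary strings of length $\lfloor\log L\rfloor$. For each block and each position, form the bag of those points whose string has a 1 in that position. Choosing one point per block realizes any labeling, so $V(d,r,m)\ge g\lfloor\log L\rfloor$.

If $L\ne r$, then $L\ge m^2d/(128\log^2d)$ and $\rho\ge L\ge\sqrt d$ for large $d$. In either case, $\log L\ge\log\min\{r,m^2d\}-O(\log\log\rho)$. Thus, for large $d$,

$$V(d,r,m)\ge\frac d2\log\min\{r,m^2d\}-O\!\left(d\log\log\rho+\frac{d\log\rho}{\log d}\right).\tag{3}$$

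### 3.4 Lower bound for large bags

A point with $D$ coordinates of range $M$ carries about $D\log M$ bits. The next gadget gains about $D\log D$ more. Its cuts consist of $D$ points that together describe a permutation.

**Lemma 8.** *Let $D\ge1$ and $M\ge2$ be integers. There is a gadget with $D+1$ ranges equal to $M$, heights at most $6D^3M^2$, and at most $(M+1)^D$ points, whose cuts shatter a family of at least $D(\log(DM)-5)$ bags.*

*Proof.* Let $N=\lfloor(M+1)/3\rfloor\ge M/4$ and $K=3D^2$. For an integer $t$, put $h(t)=t^2+1$ if $t\equiv1\pmod3$, and $h(t)=t^2$ otherwise. Then $h(t)-2t$ is zero for $t\in\{0,1,2\}$, and is at least $|t|$ for every other integer $t$.

For $z\in\{0,\dots,N-1\}^D$, $j\in[D]$ and $S\subseteq[D]\setminus\{j\}$, let $P(z,j,S)$ be the point $(1,x,\eta)$, where

$$x=3z+e_j+2\sum_{i\in S}e_i,\qquad\eta=K\sum_{i=1}^Dh(x_i)-(|S|+1)^2.$$

Here $e_i$ is the $i$th unit vector. The vector $x$ lies in $\{0,\dots,M\}^D$ and determines $(z,j,S)$. Also $0\le\eta\le6D^3M^2$. These points form the gadget.

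Fix $z^*\in\{0,\dots,N-1\}^D$ and a permutation $\pi$ of $[D]$, and put $S_j=\{i:\pi(i)<\pi(j)\}$. We claim that

$$C(z^*,\pi)=\{P(z^*,j,S_j):j\in[D]\}$$

is a cut. For a point $P(z,j,S)$, write $t_i=x_i-3z_i^*$ and consider the integer

$$E=\sum_{i=1}^D\Bigl(K\bigl(h(t_i)-2t_i\bigr)+\pi(i)t_i\Bigr)-(|S|+1)^2.$$

Since $t_i\equiv x_i\pmod3$, the difference $h(t_i)-h(x_i)=t_i^2-x_i^2$ is affine in $x_i$. Hence $\frac12-E$ has the form $w\cdot(1,x)-\eta$. It suffices to show that $E\ge0$, with equality exactly on $C(z^*,\pi)$.

If $z\ne z^*$, then some $t_i$ lies outside $\{0,1,2\}$. Its summand is at least $K-D\ge2D^2$, and every summand is nonnegative. So $E\ge D^2>0$.

If $z=z^*$, then

$$E=\left(\sum_{i\in S}\pi(i)-\binom{|S|+1}2\right)+\left(\sum_{i\in S\cup\{j\}}\pi(i)-\binom{|S|+2}2\right).$$

Both terms are nonnegative. Both vanish exactly when $\pi(S)=\{1,\dots,|S|\}$ and $\pi(j)=|S|+1$, that is, when $S=S_j$. This proves the claim.

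Define the *symbol* of $P(z,j,S)$ to be $(z_j,\ |S\cap[j-1]|)$. For index $j$ there are $jN$ possible symbols. The cut $C(z^*,\pi)$ has exactly one point of each index. The symbols of these $D$ points can be prescribed independently, because

$$\pi\mapsto\bigl(|\{i<j:\pi(i)<\pi(j)\}|\bigr)_{j\in[D]}$$

is a bijection from the permutations onto $\prod_j\{0,\dots,j-1\}$.

For each $j$, fix a map from the symbols onto the binary strings of length $\lfloor\log(jN)\rfloor$. For each position, form the bag of those points of index $j$ whose string has a 1 in that position. The cuts $C(z^*,\pi)$ shatter these bags, and their number is

$$\sum_{j=1}^D\lfloor\log(jN)\rfloor\ge\log D!+D\log(M/4)-D\ge D(\log(DM)-5).\qquad\square$$

*Proof of the lower bound in Theorem 1.* We may assume that $d$ is large, since for bounded $d$ the error term absorbs the main term. If $r\le m^2d$, then $\rho=r$ and (3) applies. Suppose that $r>m^2d$, and put

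$$\lambda=\log(dm),\qquad\Delta=\min\{\log r,d\}.$$

Then $m^2d\le\rho\le m^2d\Delta$ and $\log d\le\lambda\le\log\rho$. If $\Delta\le\lambda^3$, then $\log\rho\le\log(m^2d)+3\log\log\rho$, and (3) again suffices.

Assume that $\Delta>\lambda^3$. Let $k$ be the least integer with $2^k\ge d\lambda^2/\Delta$, so that $\lambda^2\le2^k<2d/\lambda$. Put $Q=\lfloor(d-\log^4d)/2^k\rfloor$ and $D=Q-1$. Then

$$d\ge D2^k\ge d\bigl(1-O(1/\log d)\bigr)\ge\frac d2,\qquad\frac{\Delta}{4\lambda^2}\le D\le\frac\Delta{\lambda^2}.\tag{4}$$

Use the schedule $\tau(q,a)=|a|+1$ with $T=k+1$. Again $Q2^k+Tb\le d$. For each $a\subseteq[k]$ with $|a|\ge2$, place the gadget of Lemma 8 with $M=m2^{|a|-1}$ on the slots $(1,a),\dots,(Q,a)$. Since $M\le dm/2$, its heights are at most $(dm)^6$. It has at most $(dm)^D=2^{\lambda D}\le r$ points, so its bags have size at most $r$.

By Lemma 5, the images of the bags of all these gadgets form a shattered family. The average of $|a|$ over all $a\subseteq[k]$ is $k/2$, and only $k+1$ sets were omitted. Therefore

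$$V(d,r,m)\ge\sum_{|a|\ge2}D\bigl(\log(Dm)+|a|-6\bigr)\ge D2^k\left(\log(Dm)+\frac k2-6\right)-(k+1)D\lambda.$$

The last term is at most $2d$, because $k+1\le2\cdot2^{k/2}$ and $\lambda\le2^{k/2}$. By (4),

$$\log(Dm)+\frac k2=\frac12\log\bigl(m^2\cdot D2^k\cdot D\bigr)\ge\frac12\log\frac{m^2d\Delta}{8\lambda^2}\ge\frac12\log\rho-\log\log\rho-\frac32.$$

Together with the estimate for $D2^k$ in (4), this proves the bound. □

## 4 Sample size in the independent model

In the independent model, the $r$ instances of each bag are drawn independently from an unknown distribution. The learner may output any classifier of bags, and its error is the probability of mislabeling a new bag. As noted in [9], the VC-dimension gives only an upper bound on the sample size in this model. Lemma 7 supplies a matching lower bound, through the packing argument of Benedek and Itai [3].

**Theorem 9.** *Let $d$ be larger than a suitable absolute constant, $r\ge4$ and $m\ge1$. Consider learning halfspaces over $\{0,\dots,m\}^d$ in the independent model, with no restriction on computation. The number of $r$-bags needed to achieve error at most $1/200$ with probability at least $1/2$ is $\Theta(d\log\min\{r,dm\})$.*

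*Proof.* For fixed error and confidence, a sample of size proportional to the VC-dimension suffices [5]. Since $\rho\le\min\{r,dm\}^2$, Theorem 1 gives the upper bound.

For the lower bound, take the blocks of Lemma 7. For large $d$ we have $g\ge d/4$, $4\le L\le r$ and $\log L=\Omega(\log\min\{r,dm\})$. Give each of the $gL$ points probability $1/(gr)$, and give the remaining probability to the origin. Each word in $[L]^g$ selects one point per block, and so gives a target halfspace of probability $1/r$.

At most $2^gL^{g/4}$ words are at Hamming distance less than $g/4$ from a given word. Greedy selection therefore gives a set $W$ of at least $L^{3g/4}/2^g\ge L^{g/4}$ words with pairwise distances at least $g/4$.

Let $H,H'$ be the targets of two distinct words of $W$. They label a bag differently if one of its instances is in $H\setminus H'$ and all the others are outside $H\cup H'$. This has probability at least

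$$r\cdot\frac1{4r}\left(1-\frac2r\right)^{r-1}\ge\frac1{64}.$$

So no classifier has error at most $1/200$ for two of these targets.

Suppose that a learner uses $n$ bags. The distribution of the unlabeled bags and of its random bits does not depend on the target. Once these are fixed, the learner has at most $2^n$ possible outputs, so it succeeds for at most $2^n$ targets from $W$. Averaging gives $2^n\ge|W|/2$. Hence $n\ge(g/4)\log L-1$. □

## 5 Further remarks and open problems

Corollary 2 shows that the bound $\Omega(d\log r)$ of [9] extends to the Boolean cube precisely for bags of polynomial size. For larger bags, the general upper bound of [16] has the wrong order. At fixed accuracy and confidence, $O(d\log d)$ Boolean bags suffice for learning, whatever their sizes and however their instances depend on each other. These statements concern sample size only, and do not provide efficient algorithms.

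Theorem 1 does not determine the second-order term. For unrestricted Boolean bags, is the VC-dimension $d\log d+c\,d\log\log d+O(d)$ for some constant $c$? The theorem also leaves open the leading constant when $d$ is fixed and $m,r\to\infty$.

The halfspaces in Lemma 5 use a separate scale of weights for each stage. It would be interesting to know whether integer weights of size polynomial in $d$ give the same asymptotics over the cube.

Finally, Theorem 9 concerns fixed accuracy. We have not determined how the sample size in the independent model depends on the error as the error tends to zero.
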